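# Fast learning rates force small covering numbers: a sharp converse for convex hypothesis classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Small covering numbers in the supremum norm are a classical sufficient condition for fast rates in least squares regression. We prove a sharp converse for bounded convex classes on arbitrary input spaces. Suppose such a class can be learned in Gaussian noise at the rate $m^{-\theta}$, with $2/3<\theta<1$, under every discrete marginal distribution. Then the logarithm of its covering number at radius $\eta$ in the supremum norm is $O(\eta^{-2(1-\theta)/(2\theta-1)})$. This exponent is attained, and for $\theta=2/3$ the covering numbers can be infinite. We deduce the result from an approximation theorem: a bounded convex class whose $L^2$ entropy numbers are $O(k^{-a})$, $a>1$, uniformly over marginals, is within $O(n^{1/2-a})$ of an $n$-dimensional space in the supremum norm. For $a>1$ this also gives an optimal converse to Carl's inequality in arbitrary real Banach spaces. The new ingredient is a kernel that minimizes a Gaussian complexity, whose optimality condition produces the marginal distribution needed in the proof.

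*Keywords:* Learning theory; Least squares regression; Covering number; Convex hypothesis class; Kolmogorov width

## 1. Introduction

In regression one recovers a function on an input space $X$ from noisy values. A sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ is drawn independently from a probability measure $\rho$ on $X\times\mathbb R$, and the target is the *regression function*
$$f_\rho(x)=\int_{\mathbb R}y\,d\rho(y|x).$$
An algorithm returns a function $f_{\mathbf z}$. Its error is $\|f_{\mathbf z}-f_\rho\|_{\rho_X}^2$, where $\rho_X$ is the marginal distribution and $\|\cdot\|_\mu$ denotes the norm of $L^2_\mu$. Prior knowledge is expressed by a nonempty class $\mathcal F$ of measurable functions containing $f_\rho$. We call $\mathcal F$ bounded if it is bounded in the norm $\|f\|_\infty=\sup_{x\in X}|f(x)|$. No topology on $X$ is assumed.

Wang and Zhou [26] studied regularized least squares in a reproducing kernel Hilbert space (RKHS) under the following condition, which admits Gaussian noise.

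**Moment hypothesis.** For some $C,M>0$,
$$\int_{\mathbb R}|y|^\ell\,d\rho(y|x)\le C\,\ell!\,M^\ell\qquad\forall \ell\in\mathbb N,\ x\in X.\tag{1.1}$$

Their capacity assumption, imposed on the unit ball of the RKHS, is
$$\log\mathcal N(\mathcal F,\eta)\le C_0\,\eta^{-s}\qquad\forall\eta>0,\tag{1.2}$$
where $\mathcal N(\mathcal F,\eta)$ is the least number of closed $\|\cdot\|_\infty$-balls of radius $\eta$ that cover $\mathcal F$. When (1.2) holds for every $s>0$, they obtain the rate $m^{\epsilon-1}$ for every $\epsilon>0$ and every marginal distribution.

Condition (1.2) demands compactness in a norm much stronger than the one in which the error is measured. It was asked in [26] whether the covering number approach extends to unbounded input spaces, and how the competing $L^2$ conditions of [24] can be checked for general marginals. Behind both questions lies a more basic one: can a class be learned quickly under every marginal distribution without satisfying (1.2)? In this paper we answer it for all bounded convex classes.

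**Definition 1.** Let $0<\theta<1$. A class $\mathcal F$ is *learnable at rate $m^{-\theta}$* if every discrete probability measure $\mu$ on $X$ admits an algorithm and a constant $C_\mu$ with the following property. Whenever $\rho_X=\mu$, $f_\rho\in\mathcal F$ and $\rho(\cdot|x)=N(f_\rho(x),1)$, we have, for every $m$, with confidence $3/4$,
$$\|f_{\mathbf z}-f_\rho\|_\mu^2\le C_\mu m^{-\theta}.$$

**Remark 1.** Both the algorithm and the constant may depend on $\mu$, so this is a weak requirement. For bounded classes, under a standard measurability condition, it nevertheless gives the same rate under (1.1) with one algorithm for all marginals. See Section 3.

**Theorem 1.** *Let $\mathcal F$ be a bounded convex class that is learnable at rate $m^{-\theta}$, where $2/3<\theta<1$. Then (1.2) holds for some $C_0$ with*
$$s=\frac{2(1-\theta)}{2\theta-1}.\tag{1.3}$$
*A bound of the same order holds for the covering numbers of $X$ in the pseudometric $\sup_{f\in\mathcal F}|f(x)-f(x')|$.*

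*For each such $\theta$ there is an RKHS whose unit ball is bounded, is learnable at rate $m^{-\theta}$, and satisfies (1.2) with no smaller $s$. There is also a bounded convex class that is learnable at rate $m^{-2/3}$ and has $\mathcal N(\mathcal F,\eta)=\infty$ for all small $\eta$.*

Thus the worst covering exponent stays below $2$ as $\theta$ decreases to $2/3$, and then jumps to infinity. In the range $\theta>2/3$, the input space is necessarily totally bounded as seen by the class. In particular, a bounded convex class is learnable at rate $m^{\epsilon-1}$ for every $0<\epsilon<1$ if and only if (1.2) holds for every $s>0$; the sufficiency is contained in Proposition 2 below. These statements concern guarantees for all marginals and say nothing about a single fixed one.

We derive Theorem 1 from the approximation theorem of the next section.

## 2. Main result

Our main result compares the size of a class in the spaces $L^2_\mu$ with its approximability by linear spaces in the supremum norm.

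**Definition 2.** The *entropy number* $e_k(S)$ of a subset $S$ of a seminormed space is the infimum of those $\eta$ for which $2^{k-1}$ balls of radius $\eta$ cover $S$. The *uniform entropy numbers* of $\mathcal F$ are
$$u_k(\mathcal F)=\sup_\mu e_k(\mathcal F,L^2_\mu),$$
where $\mu$ runs over the finitely supported probability measures on $X$.

**Definition 3.** The *Kolmogorov width* $d_n(S)$ is the infimum of $\sup_{f\in S}\inf_{v\in V}\|f-v\|$ over linear subspaces $V$ of dimension at most $n$. We write $d_n(\mathcal F)$ for the width in the space $\ell_\infty(X)$ of all bounded functions on $X$.

Throughout, $C_a$ denotes a positive constant that depends only on $a$ and may change from line to line.

**Theorem 2.** *Let $\mathcal F$ be a bounded convex class on an arbitrary set $X$. If $a>1$, $L>0$ and*
$$u_k(\mathcal F)\le Lk^{-a}\qquad\forall k\in\mathbb N,\tag{2.1}$$
*then*
$$d_n(\mathcal F)\le C_aL\,n^{\frac12-a}\qquad\forall n\in\mathbb N,\tag{2.2}$$
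*and (1.2) holds for some $C_0$ with $s=2/(2a-1)$.*

**Remark 2.** By the results of Rudelson and Vershynin [23], condition (2.1) can be checked without reference to any measure, by showing that the fat-shattering dimension at scale $\gamma$ is $O(\gamma^{-1/a})$. We do not use this fact.

Two examples, verified in Section 5, show that neither the exponents nor the range of $a$ can be improved.

**Example 1.** Let $a>1$, and let $X$ be the disjoint union of the unit spheres of $\mathbb R^{2^j}$, $j\ge1$. Put $K(x,x')=2^{j(1-2a)}\langle x,x'\rangle$ when both points lie on the $j$th sphere, and $K(x,x')=0$ otherwise. The unit ball $\mathcal F$ of the RKHS of $K$ satisfies (2.1) for some $L$. Moreover, for some $c>0$, we have $d_n(\mathcal F)\ge cn^{1/2-a}$ for all $n$ and $\log\mathcal N(\mathcal F,\eta)\ge c\eta^{-2/(2a-1)}$ for all small $\eta$.

**Example 2.** Let $X=[0,\infty)$, and let $\mathcal F$ be the convex hull of the functions $e^{-ux}$, $u\ge0$. Then (2.1) holds with $a=1$ and some $L$, but $\mathcal N(\mathcal F,\eta)=\infty$ for $\eta<1/8$.

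The method also has a consequence outside learning theory. For a bounded operator $T:E\to Y$, let $e_k(T)$ and $d_n(T)$ be the entropy numbers and widths in $Y$ of the image of the unit ball $B_E$. Let the *Gelfand number* $c_n(T)$ be the infimum of the norms of the restrictions of $T$ to closed subspaces of codimension at most $n$. Carl's inequality [3] transfers polynomial decay from $c_n(T)$ or $d_n(T)$ to $e_n(T)$. We obtain the following converse.

**Theorem 3.** *Let $T$ be a bounded operator between real Banach spaces. If $a>1$ and $e_k(T)\le Lk^{-a}$ for all $k$, then*
$$\max\{c_n(T),d_n(T)\}\le C_aL\,n^{\frac12-a}\qquad\forall n\in\mathbb N.$$

The loss of $1/2$ cannot be reduced. For integers $a\ge2$, the Sobolev embeddings $W_2^a\to L^\infty$ and $W_1^a\to L^2$ on $[0,1]$ have entropy numbers of order $n^{-a}$. The Gelfand numbers of the first and the Kolmogorov widths of the second have order $n^{1/2-a}$; see [19].

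We now compare these results with two lines of earlier work.

The first line derives learning rates from capacity conditions. Eigenvalue conditions for kernel methods are used in [24,6,16,15], and $L^2$ entropy conditions for general classes in [22,8]. For a given marginal, local $L^2$ entropy is also necessary [27,21]. These results do not bound covering numbers in the supremum norm over $X$. Combinatorial methods [1,23] bound them on finite subsets of $X$, but the bounds grow with the size of the subset, as Example 2 shows they must in general.

The second line compares widths with smaller quantities by means of determinants and volumes; see [18,4] and, more recently, [11,13]. In general Banach spaces these comparisons lose a factor $n$. The loss is known to be smaller under geometric assumptions. For instance, it is $\sqrt n$ when one of the spaces is a Hilbert space, so for RKHS balls (2.2) is within reach of classical methods.

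For general convex classes, the best bound we know how to extract from this literature under (2.1) is $d_n(\mathcal F)=O(n^{1-a})$. It would give the exponent $2(1-\theta)/(3\theta-2)$ in place of (1.3), and that exponent is unbounded near $\theta=2/3$. Theorems 2 and 3 show that for $a>1$ the loss is $\sqrt n$ with no geometric assumption. For the unit ball of $W_1^a$, estimate (2.2) has the order known from Kashin's work on Sobolev classes [10]. Here it follows from convexity and entropy alone.

Our proof uses three known ideas:

- extracting a measure from the contact points of an extremal ellipsoid, which goes back to John [9] (see also [12]);
- isolating the linear part of a vector-valued function by combining smoothing operators, as in Pisier's estimate of the $K$-convexity constant [20];
- finding small sections of a convex body from a Gaussian width [17,7].

The functional we minimize is an offset Gaussian complexity of the kind used in [5,14]. What is new is to minimize it over kernels, and then to bound its derivative by applying the entropy hypothesis to the measure that the minimizer produces.

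## 3. Learning rates and entropy numbers

This section translates learnability into condition (2.1) and back. The arguments are standard (see [27,22]) and are included for completeness. The parameters are related by
$$\theta=\frac{2a}{2a+1},\qquad a=\frac{\theta}{2(1-\theta)}.\tag{3.1}$$

For a set in a seminormed space, let $\mathcal P(\eta)$ be the largest size of a subset whose pairwise distances exceed $\eta$. A maximal such subset is an $\eta$-net. Hence $\mathcal P(\eta)$ lies between the covering numbers at radii $\eta$ and $\eta/2$.

**Proposition 1.** *If a bounded class $\mathcal F$ is learnable at rate $m^{-\theta}$, then (2.1) holds for some $L$, with $a$ given by (3.1).*

**Proof.** Fix a discrete $\mu$, and let $0<\eta\le2\sup_{f\in\mathcal F}\|f\|_\infty$. Let $m$ be the least positive integer with $C_\mu m^{-\theta}\le\eta^2/4$.

Consider $Q\ge2$ functions of $\mathcal F$ that lie in an $L^2_\mu$-ball of radius $2\eta$ and have pairwise distances above $\eta$. The algorithm identifies each of them with probability at least $3/4$. The Kullback–Leibler divergence from each sampling law to that of the centre is at most $2m\eta^2$. Fano's inequality gives
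$$\tfrac34\log Q\le2m\eta^2+\log2=O(\eta^{2-2/\theta})=O(\eta^{-1/a}).$$
Therefore $\log\mathcal P(\eta)\le\log\mathcal P(2\eta)+O(\eta^{-1/a})$. Summing over dyadic scales, we find that
$$L(\mu):=\sup_kk^ae_k(\mathcal F,L^2_\mu)<\infty.$$

Suppose there were finitely supported measures $\mu_j$ with $L(\mu_j)\ge2^j$. The discrete measure $\mu=\sum_{j\ge1}2^{-j}\mu_j$ satisfies $\|\cdot\|_\mu\ge2^{-j/2}\|\cdot\|_{\mu_j}$. So $L(\mu)\ge2^{j/2}$ for all $j$, a contradiction. □

For the opposite direction, call $\mathcal F$ *pointwise separable* if each of its members is a pointwise limit of a sequence from a fixed countable subclass. This holds automatically after restriction to the support of a discrete measure.

**Proposition 2.** *Let $\mathcal F$ be bounded and pointwise separable, and let (2.1) hold with some $a>0$. Fix the constants in (1.1). There is an algorithm such that, for every $\rho$ satisfying (1.1) with $f_\rho\in\mathcal F$ and every $0<\delta<1$, with confidence $1-\delta$,*
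$$\|f_{\mathbf z}-f_\rho\|_{\rho_X}^2\le\widetilde C\Big(m^{-\theta}+\frac{\log(3/\delta)}m\Big).$$
*Here $\theta$ is given by (3.1), and $\widetilde C$ does not depend on $\rho$, $m$ or $\delta$. In particular, every bounded class satisfying (2.1) is learnable at rate $m^{-\theta}$.*

**Proof.** Rescale so that $|f|\le1$ on $\mathcal F$ and $\int|y|^\ell d\rho(y|x)\le\ell!$. By (2.1) we can take $\eta$ to be a constant multiple of $m^{-\theta/2}$ such that $\log\mathcal P(\eta)\le m\eta^2$ in $L^2_\mu$ for every finitely supported $\mu$. Write $\|\cdot\|_{\mathbf x}$ for the empirical $L^2$ norm. Select a maximal $\eta$-separated set for this norm greedily from the countable subclass, and let $f_{\mathbf z}$ minimize $\sum_i(f(x_i)-y_i)^2$ over it. Put $r^2=1024(\eta^2+\log(3/\delta)/m)$.

First condition on the inputs. Let $f_0$ be a net point with $\|f_0-f_\rho\|_{\mathbf x}\le\eta$, and set $\varepsilon_i=y_i-f_\rho(x_i)$. The function $h=f_{\mathbf z}-f_0$ satisfies
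$$\|h\|_{\mathbf x}^2\le\frac2m\sum_i\varepsilon_ih(x_i)+2\eta\|h\|_{\mathbf x}.$$
So $\|h\|_{\mathbf x}>r$ implies $\sum_i\varepsilon_ih(x_i)\ge m\|h\|_{\mathbf x}^2/4$. Since $\mathbb E|\varepsilon_i|^\ell\le2^\ell\ell!$, we have $\mathbb Ee^{\lambda\varepsilon_i}\le e^{8\lambda^2}$ for $|\lambda|\le1/4$. For a fixed $h$, the choice $\lambda=h(x_i)/64$ bounds the probability of the last inequality by $\exp(-m\|h\|_{\mathbf x}^2/512)$. A union bound shows that $\|f_{\mathbf z}-f_\rho\|_{\mathbf x}\le2r$ outside an event of probability $e^{-mr^2/1024}$.

Next consider the event that some $f\in\mathcal F$ has $\|f-f_\rho\|_{\mathbf x}\le2r$ and $\|f-f_\rho\|_{\rho_X}>40r$. For an independent copy $\mathbf x'$ of the inputs, Chebyshev's inequality gives $\|f-f_\rho\|_{\mathbf x'}\ge20r$ with probability at least $1/2$. In that case an $\eta$-net for the pooled sample contains a function $\bar f$ with $\|\bar f-f_\rho\|_{\mathbf x}\le3r$ and $\|\bar f-f_\rho\|_{\mathbf x'}\ge19r$.

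Let $v_i,v_i'\in[0,4]$ be the values of $(\bar f-f_\rho)^2$ at $x_i,x_i'$, and let $\Sigma=\sum_i(v_i+v_i')$. Then $\Sigma\ge361mr^2$ and $\sum_i(v_i'-v_i)\ge\Sigma/2$. Swap each pair $(x_i,x_i')$ at random, which leaves the pooled net unchanged. For each net point, Hoeffding's inequality bounds the probability of these inequalities by $e^{-\Sigma/32}\le e^{-mr^2}$. So the event has probability at most $2e^{m\eta^2-mr^2}$.

Altogether $\|f_{\mathbf z}-f_\rho\|_{\rho_X}\le40r$ outside an event of probability $3e^{-mr^2/1024}\le\delta$. □

## 4. An extremal kernel argument

In this section $X$ is a finite set with $N$ elements, and functions on $X$ are vectors in $\mathbb R^N$. We write $|\cdot|$ for the Euclidean norm and $\xi$ for a standard Gaussian vector in $\mathbb R^N$. Fix $a>1$ and a compact convex set $G=-G\subset\mathbb R^N$ with the following property:
$$\text{for all }\mu\text{ and }k\ge1,\ G\text{ is covered by }2^k\text{ balls of radius }k^{-a}\text{ in }L^2_\mu.\tag{4.1}$$
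No constant $C_a$ will depend on $N$.

For a compact convex set $\mathcal C=-\mathcal C\subset\mathbb R^N$, define
$$\psi(\mathcal C)=\mathbb E\max_{q\in\mathcal C}\Big\{\langle q,\xi\rangle-\tfrac12|q|^2\Big\}\in[0,N/2].$$

For an invertible matrix $A$, let $v_x$ be the row of $A^{-1}$ indexed by $x$, regarded as a column vector. Thus $g(x)=\langle Ag,v_x\rangle$ for all $g\in\mathbb R^N$. Let $\mathcal A$ be the set of invertible $A$ with $|v_x|\le1$ for all $x$. For $A\in\mathcal A$, the kernel $K(x,x')=\langle v_x,v_{x'}\rangle$ is bounded by $1$, its RKHS norm is $|Ag|$, and
$$\|g\|_\infty\le|Ag|\qquad\forall g\in\mathbb R^N.\tag{4.2}$$

We shall find, for each $t\ge1$, a matrix $A\in\mathcal A$ with $\psi(tAG)\le C_at^{1/a}$. The difficulty is to decide which measure $\mu$ to use in (4.1). We let an optimality condition make that choice, and proceed in three steps.

### 4.1. A marginal distribution from the optimality condition

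For $t\ge0$ put
$$\Psi(t)=\min_{A\in\mathcal A}\Big\{\psi(tAG)+\frac1N\log|\det A|\Big\}.\tag{4.3}$$
Hadamard's inequality gives $|\det A|\ge1$ on $\mathcal A$. Since $I\in\mathcal A$, only matrices with $\log|\det A|\le N^2/2$ matter in (4.3). They form a compact set, because all singular values of a matrix in $\mathcal A$ are at least $N^{-1/2}$. Hence the minimum is attained, $\Psi$ is continuous, and $\Psi(0)=0$.

Fix $t>0$ and a minimizer $A$, and put $\mathcal C=tAG$. The maximum in the definition of $\psi(\mathcal C)$ is attained only at the Euclidean projection $p=p(\xi)$ of $\xi$ onto $\mathcal C$. Set
$$J=\mathbb E[p\,\xi^{T}],\qquad\Gamma=J-\mathbb E[p\,p^{T}],\qquad D=\operatorname{tr}\Gamma.$$
The map $p$ is $1$-Lipschitz and is the gradient of a convex function. Gaussian integration by parts gives $J=\mathbb E\nabla p$. So $J$ and $\Gamma$ are symmetric, and
$$\Gamma\preceq J\preceq I.\tag{4.4}$$
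Also $D=\mathbb E\langle p,\xi-p\rangle\ge0$, because $0\in\mathcal C$.

For a symmetric matrix $H$ we have
$$\frac{d}{d\tau}\,\psi\big((I+\tau H)\mathcal C\big)\Big|_{\tau=0}=\mathbb E\langle Hp,\xi-p\rangle=\operatorname{tr}(H\Gamma).\tag{4.5}$$
Indeed, for fixed $\xi$ we are maximizing the smooth function $\langle(I+\tau H)q,\xi\rangle-\frac12|(I+\tau H)q|^2$ over a compact set, with a unique maximizer at $\tau=0$. The derivative of the maximum is therefore the partial derivative in $\tau$ at $q=p$. For $|\tau|\le1$ the difference quotients are bounded by a constant times $1+|\xi|$, so we may take expectations.

**Lemma 1.** *There is a probability measure $\mu$ on $X$ such that*
$$\Gamma+\frac1NI=(D+1)\sum_{x\in X}\mu(x)\,v_xv_x^{T}.\tag{4.6}$$

**Proof.** Let $X_0=\{x:|v_x|=1\}$. Replacing $A$ by $(I+\tau H)A$, with $H$ symmetric, replaces $v_x$ by $(I+\tau H)^{-1}v_x$. The derivative of its squared norm at $\tau=0$ is $-2\langle Hv_x,v_x\rangle$.

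If $\langle Hv_x,v_x\rangle>0$ for all $x\in X_0$, the new matrix thus lies in $\mathcal A$ for small $\tau>0$. Minimality and (4.5) give
$$\operatorname{tr}\big(H(\Gamma+I/N)\big)\ge0.$$
Applying this to $H+\epsilon I$ and letting $\epsilon\downarrow0$, we get the same conclusion when $\langle Hv_x,v_x\rangle\ge0$ on $X_0$.

By Farkas' lemma, $\Gamma+I/N=\sum_{x\in X_0}\alpha_xv_xv_x^{T}$ with $\alpha_x\ge0$. Taking traces gives $\sum_x\alpha_x=D+1$. □

### 4.2. Bounding the eigenvalues

By Lemma 1, the matrix $\Gamma$ describes the norm of $L^2_\mu$, so (4.1) says that $\mathcal C$ is small in the directions where $\Gamma$ is large. On the other hand $J\succeq\Gamma$, and the next lemma says that the Gaussian vector $J\xi$ is close to a multiple of $\mathcal C$. Comparing the two facts will bound the eigenvalues of $\Gamma$.

**Lemma 2.** *For each $r\in\mathbb N$ there is a constant $B_r$, depending only on $r$, with the following property. For every $0<\delta\le1$ there is a map $\tilde p:\mathbb R^N\to B_r\delta^{-1/r}\mathcal C$ such that every orthogonal projection $P$ satisfies*
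$$\mathbb E|P(\tilde p(\xi)-J\xi)|^2\le\delta^2\,\mathbb E|Pp|^2.$$

**Proof.** For $0\le\tau\le1$ let
$$U_\tau p(\xi)=\mathbb E'\,p\big(\tau\xi+\sqrt{1-\tau^2}\,\xi'\big),$$
where the expectation is over an independent copy $\xi'$ of $\xi$. By convexity, $U_\tau p$ takes values in $\mathcal C$. Let $p=\sum_{j\ge0}p_j$ be the orthogonal Hermite expansion by degree. Then $p_1(\xi)=J\xi$ and $U_\tau p=\sum_j\tau^jp_j$, with the convention $0^0=1$.

Solving a Vandermonde system, choose $b_0,\dots,b_r$ so that, for $0\le j\le r$, the sum $\sum_ib_i(i/r)^j$ equals $1$ if $j=1$ and $0$ otherwise. Put $B=\sum_i|b_i|\ge1$ and $\tau=(\delta/B)^{1/r}\le1$. Define
$$\tilde p=\frac1\tau\sum_{i=0}^rb_i\,U_{\tau i/r}\,p.$$
Since $\mathcal C$ is convex and symmetric, $\tilde p$ takes values in $(B/\tau)\mathcal C=B^{1+1/r}\delta^{-1/r}\mathcal C$.

The coefficient of $p_j$ in $\tilde p$ is $\tau^{j-1}\sum_ib_i(i/r)^j$. It is $1$ for $j=1$ and $0$ for the other $j\le r$. For $j>r$ its modulus is at most $B\tau^r=\delta$. The functions $Pp_j$ are orthogonal, and the claim follows. □

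Fix an integer $r>1/(a-1)$, depending only on $a$. Let $\gamma_1\ge\dots\ge\gamma_N$ be the eigenvalues of $\Gamma$. They are at most $1$ by (4.4).

**Lemma 3.** *If $\gamma_k>0$, then*
$$\gamma_k^{\frac32+\frac1r}\le C_a\,t\sqrt{D+1}\;k^{-a-\frac12}.$$

**Proof.** Write $\gamma=\gamma_k$. Let $V$ be spanned by orthonormal eigenvectors for $\gamma_1,\dots,\gamma_k$, and let $P$ be the orthogonal projection onto $V$.

The matrix $\Gamma+I/N$ is positive semidefinite by (4.6). So for any $g\in\mathbb R^N$ and $q=tAg$,
$$\gamma|Pq|^2\le\langle(\Gamma+I/N)q,q\rangle=(D+1)\,t^2\|g\|_\mu^2.$$
By (4.1), the set $P\mathcal C$ is covered by $2^k$ Euclidean balls in $V$ of radius
$$R=t\sqrt{(D+1)/\gamma}\;k^{-a}.\tag{4.7}$$

Now consider the Gaussian vector $\zeta=PJ\xi$ in $V$. For a unit vector $v\in V$, (4.4) shows that the variance of $\langle\zeta,v\rangle$ is
$$|Jv|^2\ge\langle Jv,v\rangle^2\ge\gamma^2.$$
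Hence the density of $\zeta$ is at most $(2\pi\gamma^2)^{-k/2}$. A ball of radius $u\sqrt k$ in $V$ has volume at most $(2\pi e)^{k/2}u^k$. It therefore contains $\zeta$ with probability at most $(\sqrt e\,u/\gamma)^k$.

Apply Lemma 2 with $\delta=\gamma/20$, and put $\Lambda=B_r(20/\gamma)^{1/r}$. Since $J\preceq I$ and $\Gamma$ is positive on $V$,
$$\mathbb E|Pp|^2=\operatorname{tr}\big(P(J-\Gamma)P\big)\le k.$$
By Markov's inequality, with probability at least $3/4$ the vector $\zeta$ is within $\gamma\sqrt k/10$ of $\Lambda P\mathcal C$. It then lies in one of $2^k$ fixed balls of radius $u\sqrt k$, where $u=\Lambda R/\sqrt k+\gamma/10$. Thus
$$\frac34\le\Big(\frac{2\sqrt e\,u}{\gamma}\Big)^k.$$
This forces $u\ge3\gamma/(8\sqrt e)>\gamma/5$, so $\Lambda R\ge\gamma\sqrt k/10$. Inserting (4.7) and the value of $\Lambda$ completes the proof. □

### 4.3. Bounding the complexity

**Proposition 3.** *Under (4.1), for every $t\ge1$ there is a matrix $A\in\mathcal A$ with $\psi(tAG)\le C_at^{1/a}$.*

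**Proof.** Keep the notation above, with any $t>0$. Define $k_0>0$ by $k_0^{a+1/2}=C_at\sqrt{D+1}$, using the constant of Lemma 3. Put
$$b=\frac{a+1/2}{3/2+1/r}.$$
Our choice of $r$ gives $b>1$; this is where the assumption $a>1$ is used. Lemma 3 and (4.4) give $\gamma_k\le\min\{1,(k_0/k)^b\}$ for all $k$. Hence
$$D\le\int_0^\infty\min\{1,(k_0/u)^b\}\,du=\frac b{b-1}\,k_0.$$
It follows that $D^{a+1/2}\le C_at\sqrt{D+1}$. Treating the cases $D\ge1$ and $D<1$ separately, we obtain
$$D\le C_a\big(t^{1/a}+t^{2/(2a+1)}\big).\tag{4.8}$$

The minimizer at $t$ is admissible in (4.3) at every $t'>t$. By (4.5) with $H=I$,
$$\limsup_{t'\downarrow t}\frac{\Psi(t')-\Psi(t)}{t'-t}\le\frac Dt\le C_a\big(t^{\frac1a-1}+t^{\frac2{2a+1}-1}\big).$$
The right side is continuous on $(0,\infty)$ and integrable at $0$. A continuous function whose upper right derivative is everywhere nonpositive is nonincreasing. Applying this to $\Psi$ minus the integral of the right side, and using $\Psi(0)=0$, we get
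$$\Psi(t)\le C_a\big(t^{1/a}+t^{2/(2a+1)}\big).$$
For $t\ge1$ the first term dominates. Since $\log|\det A|\ge0$, a minimizer satisfies $\psi(tAG)\le\Psi(t)$. □

## 5. Deriving widths and covering numbers

We use Gordon's inequality [7] in the following form. If $S$ is a nonempty compact subset of the sphere of radius $\varrho$ in $\mathbb R^N$, and $W$ is an $n\times N$ matrix with independent standard Gaussian entries, then
$$\mathbb E\min_{q\in S}|Wq|\ge\varrho\sqrt{n/2}-\mathbb E\max_{q\in S}\langle q,\xi\rangle.\tag{5.1}$$

**Proposition 4.** *Let $G=-G$ be a bounded convex class on an arbitrary set $X$. Suppose $u_k(G)\le Lk^{-a}$ for all $k$, where $a>1$ and $L>0$. Then for every $n\in\mathbb N$ there is a linear map $R_n:\operatorname{span}G\to\ell_\infty(X)$ of rank at most $n$ with*
$$\sup_{g\in G}\|g-R_ng\|_\infty\le C_aL\,n^{\frac12-a}.$$

**Proof.** First let $X$ be finite. Dividing by $2L$ and taking the closure, we may assume that $G$ is compact and satisfies (4.1). The case $k=1$ of (4.1), with $\mu$ a point mass, gives $\|g\|_\infty\le2$ on $G$. Let $c_1$ be the constant in Proposition 3. For $n<8c_1$ we take $R_n=0$.

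For $n\ge8c_1$ put $t=(n/(8c_1))^a\ge1$. Choose $A\in\mathcal A$ such that $\mathcal C=tAG$ has $\psi(\mathcal C)\le n/8$. Let $\varrho=\sqrt n/2$ and $S=\{q\in\mathcal C:|q|=\varrho\}$. If $S$ is nonempty, then
$$\mathbb E\max_{q\in S}\langle q,\xi\rangle\le\psi(\mathcal C)+\frac{\varrho^2}2\le\frac n4<\varrho\sqrt{n/2}.$$
By (5.1), some $n\times N$ matrix $W$ has kernel disjoint from $S$. This is trivially true as well if $S$ is empty. Since $\mathcal C$ is convex and contains $0$, every $q\in\mathcal C\cap\ker W$ has $|q|<\varrho$. By (4.2),
$$\|g\|_\infty\le\varepsilon:=\varrho/t=C_an^{\frac12-a}\qquad\forall g\in G\cap\ker(WA).$$

Give $E=\operatorname{span}G$ the norm whose unit ball is $G$. The evaluation functional $\delta_x$ has norm at most $\varepsilon$ on $E\cap\ker(WA)$. By the Hahn–Banach theorem, this restriction has an extension $\ell_x\in E^*$ of norm at most $\varepsilon$. Define $R_ng(x)=g(x)-\ell_x(g)$. This map vanishes on $E\cap\ker(WA)$, so its rank is at most $n$, and its error on $G$ is at most $\varepsilon$.

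Now let $X$ be arbitrary. Give $E=\operatorname{span}G$ the Minkowski functional of $G$ as norm, and let $\varepsilon=C_aLn^{1/2-a}$ be the bound just proved. The set of families $(\ell_x)_{x\in X}$ in $\varepsilon B_{E^*}$ is compact in the product of the weak-star topologies.

For a finite $X'\subset X$, consider the families for which $\{\delta_x-\ell_x:x\in X'\}$ spans a space of dimension at most $n$. This condition is the vanishing of certain determinants, so it defines a closed set. The set is nonempty by the finite case applied to $G|_{X'}$. These sets have the finite intersection property, so some family belongs to all of them. For that family, $R_ng(x)=g(x)-\ell_x(g)$ is the required map. □

The passage from widths to covering numbers is a form of Carl's inequality [3]. We include its short proof.

**Lemma 4.** *Let $S$ lie in the ball of radius $L$ about the origin of a seminormed space. If $b>0$ and $d_n(S)\le Ln^{-b}$ for all $n$, then $\log\mathcal P(\eta)\le C_b(L/\eta)^{1/b}$ for all $\eta>0$, where $C_b$ depends only on $b$.*

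**Proof.** We have $\mathcal P(t)=1$ for $t\ge2L$. For $t\le4L$, choose $n\le C_b(L/t)^{1/b}$ and a space $V$ of dimension at most $n$ that approximates $S$ within $t/16$.

Take points of $S$ that lie within $t$ of a given point of $S$ and have pairwise distances above $t/2$. Their approximants lie in a ball of $V$ of radius $9t/8$ and have pairwise distances above $3t/8$. By comparing volumes, there are at most $7^n$ of them. So $\mathcal P(t/2)\le7^n\mathcal P(t)$. Taking logarithms and summing over $t=2\eta,4\eta,\dots$ proves the lemma. □

**Proof of Theorem 2.** The class $G=\mathcal F-\mathcal F$ is bounded, convex and symmetric. Taking differences of centres gives $u_{2k-1}(G)\le2u_k(\mathcal F)$, so $u_k(G)\le2^{a+1}Lk^{-a}$.

Fix $f_0\in\mathcal F$, so that $\mathcal F\subset f_0+G$. For $n\ge2$, the span of $f_0$ and the range of the map $R_{n-1}$ of Proposition 4 gives (2.2). For $n=1$ we use the span of $f_0$ and the bound $\|g\|_\infty\le2u_1(\mathcal F)\le2L$ on $G$. Lemma 4 with $b=a-1/2$ then gives (1.2) with $s=2/(2a-1)$. □

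**Verification of Example 1.** A function in $\mathcal F$ equals $2^{j(1/2-a)}\langle w_j,x\rangle$ on the $j$th sphere, where $\sum_j|w_j|^2\le1$. Fix $\mu$ and $j$, and consider the map $(w_i)\mapsto f\in L^2_\mu$.

Its restriction to the blocks $i\ge j$ has squared Hilbert–Schmidt norm at most $2^{j(1-2a)}$. So the singular value of index $2^j$ of this restriction is at most $2^{-ja}$. The remaining blocks have total dimension below $2^j$. Hence the width of order $2^{j+1}$ in $L^2_\mu$ is at most $2^{-ja}$. Lemma 4, applied in $L^2_\mu$ with $b=a$, gives (2.1).

In the supremum norm, the $j$th block is a Euclidean ball of dimension $2^j$ and radius $\varepsilon_j=2^{j(1/2-a)}$. Therefore $d_n(\mathcal F)\ge\varepsilon_j$ for $n<2^j$, by the theorem on widths of a ball [19, Chapter II]. By comparing volumes, the block also contains $2^{2^j}$ points with pairwise distances above $\varepsilon_j/2$. These two facts give the lower bounds. □

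**Verification of Example 2.** The class consists of monotone functions with values in $[0,1]$. Their logarithmic covering numbers at radius $\eta$ in $L^2_\mu$ are at most an absolute constant times $1/\eta$, for every $\mu$ [25, Theorem 2.7.5]. This is (2.1) with $a=1$.

If $u'\ge2u>0$, then $e^{-ux}-e^{-u'x}\ge1/4$ at $x=(\log2)/u$. So the functions $e^{-2^jx}$ form an infinite set with pairwise distances at least $1/4$. □

**Proof of Theorem 1.** By Proposition 1, (2.1) holds with $a=\theta/(2(1-\theta))$, and $a>1$ because $\theta>2/3$. Theorem 2 gives (1.2) with $s=2/(2a-1)$, which is (1.3).

If $d_n(\mathcal F)<\varepsilon$, the function $(f,x)\mapsto f(x)$ on $\mathcal F\times X$ is uniformly within $\varepsilon$ of a bounded function of rank at most $n$. So the set of evaluations $\{\delta_x:x\in X\}\subset\ell_\infty(\mathcal F)$ also has width at most $\varepsilon$. Lemma 4 gives the assertion about $X$.

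By Proposition 2, the classes of Examples 1 and 2 are learnable at the rates $m^{-\theta}$ and $m^{-2/3}$, respectively. This proves the last two assertions. □

**Proof of Theorem 3.** Let $T:E\to Y$; we may assume $L>0$. Regard $G=T(B_E)$ as a class of functions on $B_{Y^*}$. The supremum norm is then the norm of $Y$, so $u_k(G)\le e_k(T)$. With $R_n$ from Proposition 4, the operator $R_nT$ is bounded and has rank at most $n$. On its kernel, $T$ has norm at most $C_aLn^{1/2-a}$. This bounds $c_n(T)$.

Next regard $G'=T^*(B_{Y^*})$ as a class of functions on $B_E$. Given a probability measure $\mu$ with masses $\mu_i$ at $x_1,\dots,x_N\in B_E$, define $S:\ell_2^N\to E$ by $Sw=\sum_i\sqrt{\mu_i}\,w_ix_i$. Then $\|S\|\le1$ and $\|T^*y^*\|_\mu=|(TS)^*y^*|$.

The duality theorem of Artstein, Milman and Szarek [2] provides absolute constants $\alpha>0$ and $\beta\in\mathbb N$ such that $e_{\beta k}(U^*)\le\alpha e_k(U)$ for every operator $U$ defined on a Hilbert space. Taking $U=TS$ gives $u_{\beta k}(G')\le\alpha Lk^{-a}$. Also $u_1(G')\le\|T\|=e_1(T)\le L$. Hence $u_k(G')\le C_aLk^{-a}$ for all $k$.

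As in the first part, Proposition 4 gives $c_n(T^*)\le C_aLn^{1/2-a}$. The operator $T$ is compact, and $d_n(T)=c_n(T^*)$ for compact operators [18, Section 11.7]. This completes the proof. □
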